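# The Price of Linear Speedup: Optimal Trade-offs Between Local Steps and Compression in Non-IID Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) saves communication by taking local steps and by compressing messages. We determine how far the two can be combined on smooth non-convex objectives, over all randomized algorithms and all encodings. Suppose that each of $m$ workers computes $K$ stochastic gradients and uploads $B$ bits per round on average. In high dimension $d$, the optimal number of rounds for finding an $\epsilon$-stationary point is

$$
\Theta\left(\frac{L\Delta}{\epsilon^2}\left[1+\frac{\sigma_L^2}{mK\epsilon^2}+\sqrt{\frac dB\cdot\frac{\sigma_L^2}{mK\epsilon^2}}+\frac{d}{mB}\min\Big\{\sqrt m,\frac{\sigma_G}{\epsilon}\Big\}\right]\right),
$$

where $\sigma_L^2$ is the gradient noise and $\sigma_G^2$ the data heterogeneity. The third term says that an $S$-fold speedup over one worker costs $\Omega(S\,d\,L\Delta/\epsilon^2)$ bits. This cost is already incurred with i.i.d. data, isotropic Gaussian noise and a free downlink. Hence, at linear speedup, no compressor improves on infrequent communication by more than a constant factor. The lower bound rests on a new hard function that reuses the same coordinates for $\Omega(L\Delta/\epsilon^2)$ consecutive estimation problems. A new algorithm, SplitShift, attains all four terms.

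## 1. Introduction

The cost of communication in FL is the number of rounds times the size of a message. Local steps reduce the first factor [2], and compression reduces the second. Neither should give up *linear speedup*: with $m$ workers, each should need $m$ times fewer stochastic gradients than a single worker would.

Yang, Liu and Bentley [1] asked whether compression can lower the cost further once communication is already infrequent. Their CFedAvg algorithm combines local steps, error feedback and compressors with a guaranteed signal-to-noise ratio (SNR). They state the rate $\mathcal O(1/\sqrt{mKT}+1/T)$ after $T$ rounds, treating a factor that depends on the compressor and the trajectory as a constant. Later work made the dependence on compression explicit and moved it into lower-order terms [3–5].

Lower-order terms, however, decide how many local steps one can afford, so they decide the total cost. Existing lower bounds do not tell us whether they can be removed. Those that capture the length of the optimization run prescribe the compressor and restrict the algorithm [4, 13, 14]. Those that allow every encoding, such as [19, 20, 24], capture a single estimation problem. This leaves the following question:

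*How many bits does a given speedup require, if workers may compute and encode in any way they like?*

Write $R=L\Delta/\epsilon^2$ for the number of steps taken by gradient descent. Our results are as follows.

- **The price of speedup.** With $j\,dR$ bits in total, no algorithm using at least $R$ rounds beats minibatch SGD on the $j$ fastest workers by more than a constant factor (Theorem 1). The numbers of local steps may differ across workers, and the data may be i.i.d.
- **The optimal rate for non-i.i.d. data.** We prove lower bounds for heterogeneity (Theorem 2) and a matching upper bound (Theorem 3). Together they give the formula in the abstract, with no logarithmic gap.
- **An answer to the question of [1].** The optimal total cost of speedup $S$ is $\Theta\big(dR\,(S+\min\{\sqrt m,\sigma_G/\epsilon\})\big)$ bits. Compression can save a polynomial factor, but only by giving up at least the same factor in speedup.

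Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the algorithm and the results, and Section 5 concludes. The appendix contains complete proofs.

## 2. Related Work

**Compression with local computation.** Error feedback with momentum [3], multi-round compression [4] and compressed control variates [5] attain linear speedup on heterogeneous data. At compression ratio $d/B$, their bounds contain a term of order at least $Rd/B$. MARINA [7] and DASHA [8] reduce this term to $Rd/(B\sqrt m)$ with exact gradients, and their stochastic versions assume smoothness of the sampled losses. For strongly convex problems with exact gradients, local training and compression do combine well [10]. Recent stochastic methods include [11, 12]. We know of no earlier method that attains all four of our terms under the assumptions of [1].

**Lower bounds for restricted methods.** Huang et al. [4] treat zero-respecting algorithms with a worst-case compressor. The closest results to ours are those of Tyurin et al. [13] and Tyurin [14]. For i.i.d. data they obtain the square-root term above, together with a matching algorithm. Their lower bounds assume zero-respecting algorithms and random sparsification. Progress on their instances requires finding one new coordinate at a time, so the argument does not apply to an encoder that can name that coordinate. Theorem 1 removes both restrictions for the uplink.

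**Information-theoretic lower bounds.** The study of bit complexity in optimization goes back to [18]. Sharp bounds are known for distributed mean estimation [19, 20], and related arguments apply to convex optimization with quantized gradients [23, 24]. One mean-estimation problem gives $\Omega(Sd)$ bits. Our task is to gain the additional factor $R$ without enlarging the dimension by that factor.

**Ideas we use.** Chains of hidden directions come from [15, 16]. Theorem 2 spreads a direction weakly over all workers, as in the "dense weak hiding" of Peng et al. described in [17]. Lemma 3(a) combines the Fisher-information method of [21] with the logarithmic Sobolev argument of [22]. SplitShift interpolates between DIANA [6] and DASHA [8], and its leak is in the spirit of STORM [9].

## 3. System Model, Problem Formulation, and Preliminaries

### 3.1 System Model and Problem Formulation

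The objective is $f=\frac1m\sum_{i=1}^mF_i$ on $\mathbb R^d$. The initial point is $0$, and $f(0)-\inf f\le\Delta$. Worker $i$ has a stochastic gradient oracle for $F_i$.

An algorithm runs for $T$ rounds, each with two phases.

1. **Computation.** Worker $i$ makes $K_i$ oracle calls, where $K_1\ge\dots\ge K_m\ge1$. Each query point may depend arbitrarily on that worker's earlier answers, a public board, and a shared random string.
2. **Communication.** Workers write bits on the board. The board and the shared string determine who writes next and when the phase ends.

The output $\hat x$ is a function of the board and the shared string. The board models a server whose broadcasts are free and unlimited.

Let $\mathcal B<\infty$ bound the expected total number of bits on every instance, and put $B=\mathcal B/(mT)$. Bits may be allocated adaptively among workers and rounds. In particular, the model includes CFedAvg with any compressor whose output is encoded in finitely many bits.

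Throughout, $c,C>0$ are absolute constants that may change from line to line.

### 3.2 A Sign Quantizer

Our upper bound uses a variant of the standard Gaussian sign sketch [26]. Fix an integer $\ell\ge1$ and a scale $r>0$. To encode $p\in\mathbb R^d$:

- Find the least integer $l\ge0$ such that $\bar r=2^lr\ge\|p\|$, and send $l$ in unary.
- Using fresh shared vectors $z_1,\dots,z_\ell\sim N(0,\mathrm{Id})$, send independent signs $\varsigma_q$ with conditional means $(\|p\|/\bar r)\operatorname{sign}\langle z_q,p\rangle$.

The receiver forms $\mathcal C(p)=\sqrt{\pi/2}\,(\bar r/\ell)\sum_q\varsigma_qz_q$.

**Lemma 1.** *The message has at most $\ell+2+\|p\|^2/r^2$ bits. With $\omega=2\pi d/\ell$,*

$$
\mathbb E\,\mathcal C(p)=p,\qquad \mathbb E\|\mathcal C(p)-p\|^2\le\omega(\|p\|^2+r^2).
$$

*Proof.* For $p\ne0$, we have $\mathbb E[z\operatorname{sign}\langle z,p\rangle]=\sqrt{2/\pi}\,p/\|p\|$. The variance is at most $\pi d\bar r^2/(2\ell)$, and $\bar r\le\max\{r,2\|p\|\}$. If $l\ge1$, then $\|p\|^2/r^2>4^{l-1}\ge l-1$, which gives the length bound. ∎

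## 4. Optimal Compressed Non-IID Federated Learning

### 4.1 The SplitShift Algorithm

Each worker keeps a private running average $h^i$ of its gradients. It also keeps a public approximation $\hat h^i$, which the server can reconstruct. One iteration lasts $W$ rounds.

> **Algorithm 1 (SplitShift).** Set $x_0=0$ and $h_0^i=\hat h_0^i=0$. For $t=0,\dots,N-1$:
>
> 1. Worker $i$ averages $KW$ stochastic gradients at $x_t$ to obtain $g_t^i$.
> 2. It forms $p_t^i=g_t^i-h_t^i+\lambda(h_t^i-\hat h_t^i)$ and sends $\tilde p_t^i=\mathcal C(p_t^i)$. Workers use independent quantizer randomness.
> 3. It updates $h_{t+1}^i=(1-b)h_t^i+a(g_t^i-h_t^i)$ and $\hat h_{t+1}^i=(1-b)\hat h_t^i+a\tilde p_t^i$.
> 4. The server sets $G_t=\frac1m\sum_i(\hat h_t^i+\tilde p_t^i)$ and $x_{t+1}=x_t-G_t/(2L)$.
>
> Output a uniformly random point among $x_0,\dots,x_{N-1}$.

With $b=0$, the choice $\lambda=1$ is DIANA, which copes well with noise but less well with drifting gradients. The choice $a=1$ is DASHA, for which the reverse is true. Taking both parameters small controls both errors.

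### 4.2 Main Theoretical Results

We use the assumptions of [1].

**Assumption 1.** Each $F_i$ has an $L$-Lipschitz gradient.

**Assumption 2.** Each oracle call uses a fresh sample and is unbiased.

**Assumption 3.** Each answer has variance at most $\sigma_L^2$, and $\|\nabla F_i(x)-\nabla f(x)\|\le\sigma_G$ for all $i$ and $x$.

An algorithm is *$\epsilon$-accurate* if $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on every such instance. Define

$$
R=\frac{L\Delta}{\epsilon^2},\qquad \mu=\min\Big\{\sqrt m,\frac{\sigma_G}{\epsilon}\Big\}.
$$

The lower bounds hold in dimension

$$
d\ge CR\ln\big(mK_1(T+R)\big). \tag{1}
$$

**1) Lower bounds.**

**Theorem 1 (The price of speedup).** *Assume $R\ge C$ and (1). Let $j=\min\{m,\lfloor\mathcal B/(dR)\rfloor+1\}$. Every $\epsilon$-accurate algorithm satisfies*

$$
T+R\ \ge\ c\,\frac{R\,\sigma_L^2}{\epsilon^2(K_1+\dots+K_j)}.
$$

*This holds even if all $F_i$ are equal and the noise is additive with law $N(0,\sigma_L^2\,\mathrm{Id}/d)$.*

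**Remark 1 (Heterogeneous local steps).** For i.i.d. data, Theorem 1 determines $T+R$ up to constants. Run $O(R)$ iterations of minibatch SGD on the $j$ fastest workers, with weights proportional to $K_i$ and $O(d)$ bits per message. This uses $O(jdR)$ bits and $O\big(R+R\sigma_L^2/(\epsilon^2\sum_{i\le j}K_i)\big)$ rounds. An optimal way to save bits is therefore to switch off the slowest workers.

**Theorem 2 (The price of heterogeneity).** *Assume $m\ge2$, $C\epsilon\le\sigma_G\le\sqrt{L\Delta}$, and (1). Even with exact gradients, every $\epsilon$-accurate algorithm satisfies*

$$
T\ge cR\qquad\text{and}\qquad\mathcal B\ge c\,\mu\,dR.
$$

**2) The matching upper bound.** From now on $K_i=K$ and $B\ge1$. Put

$$
\kappa=\frac{\sigma_L^2}{mK\epsilon^2},\qquad
\bar T=R\left[1+\kappa+\sqrt{\frac{\kappa d}{B}}+\frac{\mu d}{mB}\right].
$$

**Theorem 3 (Convergence of SplitShift).** *Let $\epsilon\le\min\{\sigma_G,\sqrt{L\Delta}\}$, with $\sigma_G=\infty$ allowed. Suppose $\|\nabla F_i(0)\|^2\le6L\Delta$ for every $i$. For a sufficiently large absolute constant $C_0$, take*

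$$
N=\lceil16R\rceil,\quad W=\lceil C_0\bar T/R\rceil,\quad \ell=\lfloor BW/2\rfloor,\quad r^2=\frac{\sigma_L^2}{KW}+\mu\epsilon^2,\quad a=\frac1{2\sqrt\mu}.
$$

*Set $(\lambda,b)=(a,0)$ if $\mu=\sqrt m$, and $(\lambda,b)=(0,a^2)$ otherwise. Then SplitShift achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ in $T=NW\le C\bar T$ rounds, using at most $mBT$ bits in expectation.*

The condition on the initial gradients is automatic when $\sigma_G^2\le L\Delta$, because $\|\nabla f(0)\|^2\le2L\Delta$.

**Corollary 1 (Optimal rate).** *Let $m\ge2$, $C\epsilon\le\sigma_G\le\sqrt{L\Delta}$ and $d\ge CR\ln(mK\bar T)$. The least number of rounds of an $\epsilon$-accurate algorithm with average message size $B$ is $\Theta(\bar T)$.*

A single worker needs order $R\sigma_L^2/\epsilon^2$ gradients when noise dominates. We therefore define the *speedup* of an algorithm as $S=R\sigma_L^2/(\epsilon^2KT)$.

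**Corollary 2 (Optimal cost of speedup).** *Under the hypotheses of Theorem 2, every $\epsilon$-accurate algorithm satisfies*

$$
\mathcal B\ge c\,(S+\mu)\,dR.
$$

*Conversely, let $0<S\le m\le d$. For a suitable $K$, SplitShift uses $O(R)$ rounds, $O(R+R\sigma_L^2/(S\epsilon^2))$ gradients per worker, and $O((S+\mu)dR)$ bits.*

**Remark 2 (The two savings do not multiply).** Linear speedup, $S\asymp m$, requires $\Omega(dR)$ bits per worker on average. Infrequent communication already achieves this, with $O(R)$ messages of $O(1)$ bits per coordinate. Compressing by a further factor forces proportionally more rounds, or proportionally less speedup.

**Remark 3 (When linear speedup begins).** The term $R\kappa$ dominates $\bar T$ exactly when $\kappa\gtrsim1+d/B$. Equivalently,

$$
T\gtrsim(1+d/B)^2\,mK\,L\Delta/\sigma_L^2.
$$

The threshold $T\ge mK$ in [1] must therefore grow with the square of the compression ratio, whatever the algorithm or encoding.

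**Remark 4 (Scope).** These are worst-case results, so they do not preclude the large savings observed on particular tasks. Methods that evaluate one sample at two points lie outside Assumption 2. For non-i.i.d. data with unequal $K_i$, our lower bounds hold, but we do not claim that they are tight.

### 4.3 Proof of the Main Results

We outline the lower bound here.

We want $\Omega(R)$ consecutive stages, each of which requires estimating a fresh vector of dimension $\Omega(d)$. Giving every stage its own coordinates would leave only $d/R$ coordinates per stage. Instead, all stages share eight large *registers*, and a scalar *clock* selects which stages use them.

Stage $k$ has a high-dimensional *key* $\theta_k$ and a low-dimensional *token* $u_k$. Knowing token $k-1$ gives access to noisy observations of key $k$. Placing key $k$ in its register reveals token $k$. The point retains the tokens, while the registers are overwritten. A smooth potential ties the clock to the number of stored tokens, which rules out stationary points before the last stage.

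Suppose a stage lasts $T_0$ rounds. Each worker then sees its key at SNR of order $KT_0\epsilon^2/\sigma_L^2$ per coordinate. A bit on the board conveys at most that much information about the key, and finding the key requires $\Omega(d)$ nats. So the duration of a stage times its bit cost is at least of order $d\sigma_L^2/(K\epsilon^2)$, unless one worker solves it alone. Summing over the stages gives the trade-off.

## 5. Conclusion

We determined the optimal number of rounds for high-dimensional non-convex FL as a function of local computation, bandwidth, noise and heterogeneity. At linear speedup, local steps and compression are substitutes: each unit of speedup costs $\Theta(d)$ bits per descent step. It would be interesting to remove the factor $R$ from the dimension requirement (1), and to identify structure in real gradients that escapes this price.

## Appendix: Proofs

### A.1 The Hard Function

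Let $\varphi$ equal $0$ on $(-\infty,0]$, $2t^2$ on $[0,\frac12]$, $1-2(1-t)^2$ on $[\frac12,1]$, and $1$ on $[1,\infty)$. Define

$$
\psi(y)=\varphi(2-4\|y\|),\qquad \chi(y)=\varphi(1-\|y\|/16),
$$

$$
w(z)=\varphi(4-|z|),\qquad \operatorname{cut}(v)=\varphi(2-\|v\|/16)\,v.
$$

These maps are bounded and have bounded Lipschitz derivatives, with constants independent of dimension. We use the following facts.

- $\psi=1$ for $\|y\|\le\frac14$, and $\psi=0$ for $\|y\|\ge\frac12$. Also $\|\nabla\psi\|^2=128\min\{\psi,1-\psi\}$.
- $\|\nabla\chi(y)\|=\|y\|/64$ for $\|y\|\le8$.
- $w=1$ on $[-3,3]$, $w=0$ outside $(-4,4)$, and $|w'|\le2$.
- $\operatorname{cut}(v)=v$ for $\|v\|\le16$. Its norm is at most $32$, and its Jacobian has norm at most $4$.

The variables are a clock $z\in\mathbb R$, blocks $y_1,\dots,y_n\in\mathbb R^{D'}$, and registers $v_0,\dots,v_7\in\mathbb R^D$. Write $v_{[k]}=v_{k\bmod8}$. Given tokens $u_k\in\mathbb R^{D'}$, put

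$$
s_k=\psi(y_k-u_k),\quad \chi_k=\chi(y_k-u_k),\quad w_k=w(z-k),\quad s_0=1,\quad s_{n+1}=0.
$$

With $P=\sum_{k=1}^ns_k$ and $\nu=1+\sum_{k=1}^ns_k(1-s_k)$, define the clock potential

$$
\Phi=\max_{|\eta|\le1}\Big\{\eta(z-P)-\frac{\eta^2\nu}{2}\Big\}-2P.
$$

Given keys $\theta_k\in\mathbb R^D$ and hints $\vartheta_k\in\mathbb R^D$, set

$$
\begin{aligned}
V&=1200\,\Phi-\sum_{k=1}^ns_{k+1}\chi_k+\frac12\sum_{k=1}^n(\|y_k\|-2)_+^2+\frac12\sum_{q=0}^7\|v_q\|^2,\\
H[\vartheta]&=-\sum_{k=1}^nw_ks_{k-1}\langle\vartheta_k,\operatorname{cut}(v_{[k]})\rangle,\\
U&=-\sum_{k=1}^nw_ks_{k-1}\psi(v_{[k]}-\theta_k)\chi_k,
\end{aligned}
$$

and $\bar f=V+H[\vartheta]+U$.

**Lemma 2.**

*(a) $V$ is $C$-smooth. The gradient of $U$ has norm and Lipschitz constant at most $C$. The same holds for $H[\vartheta]$ with $C\max_k\|\vartheta_k\|$ in place of $C$.*

*Suppose also that $\|u_k\|,\|\theta_k\|\le2$ and $\|\vartheta_k-\theta_k\|\le1/8$ for all $k$. Then:*

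*(b) $\bar f(0)-\inf\bar f\le Cn$.*

*(c) If $\|\nabla\bar f\|\le1/400$ at a point, then $s_n>1/2$ there.*

*Proof.* **(a)** At most eight of the $w_k$ are nonzero at any point, which proves the claims for $U$ and $H$. The Hessian of $\sum_ks_{k+1}\chi_k$ is block tridiagonal with bounded blocks. The last two sums in $V$ are $1$-smooth.

It remains to treat $\Phi$. Its maximizer $\eta$ is $(z-P)/\nu$ clipped to $[-1,1]$, and

$$
\nabla\Phi=\eta\nabla z-\sum_k\Big(2+\eta+\frac{\eta^2}{2}(1-2s_k)\Big)\nabla s_k. \tag{2}
$$

This map is locally Lipschitz. Almost everywhere, its derivative is a block diagonal matrix with bounded blocks, plus $\mathbf 1_{\{|\eta|<1\}}\,\mathsf v\mathsf v^\top/\nu$, where

$$
\mathsf v=\nabla z-\sum_k\big(1+\eta(1-2s_k)\big)\nabla s_k.
$$

Since $\|\nabla s_k\|^2\le256s_k(1-s_k)$, we have $\|\mathsf v\|^2\le1024\nu$. Thus the derivative is uniformly bounded.

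**(b)** We have $\bar f(0)\le0$. Everywhere, $\Phi\ge-2n$ and $|H|+|U|\le C$.

**(c)** Assume $\|\nabla\bar f\|\le1/400$. Note that $|\langle\vartheta_k,\operatorname{cut}(v)\rangle|\le68$.

*The stored tokens form a prefix.* Regard $s_k$ and $\chi_k$ as separate arguments of $\bar f$. Each bracket in (2) is at least $1/2$, so $\partial\bar f/\partial s_k\le-600+68\le-1$. Also $\partial\bar f/\partial\chi_k=-c_k$, where

$$
c_k=s_{k+1}+w_ks_{k-1}\psi(v_{[k]}-\theta_k)\ge0.
$$

Let $r_k=\|y_k-u_k\|$. Both $s_k$ and $\chi_k$ are nonincreasing in $r_k$. If $r_k>0$, differentiation in the direction $(y_k-u_k)/r_k$ gives

$$
\|\nabla_{y_k}\bar f\|\ge\|\nabla s_k\|+c_k\|\nabla\chi_k\|+\frac{(\|y_k\|-2)_+^2}{r_k}. \tag{3}
$$

The last term is at least $2$ if $r_k\ge8$, so $r_k<8$. If $s_k\le1/2$, then $r_k\ge3/8$ and $\|\nabla\chi_k\|\ge3/512$. Since $3/1024>1/400$, we conclude that

$$
c_k\ge1/2\quad\Longrightarrow\quad s_k>1/2. \tag{4}
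$$

In particular, $\{k\ge1:s_k>1/2\}=\{1,\dots,q\}$ for some $q\ge0$. Inequality (3) also gives $\sum_k\min\{s_k,1-s_k\}\le0.01$. Hence $|P-q|\le0.01$, $\nu\le1.01$ and $s_q\ge0.99$.

*The clock points to the next stage.* We have $|\partial_z(H+U)|\le8\cdot2\cdot69=1104$ and $\partial_zV=1200\eta$. Thus $|\eta|<1$, which gives $|z-P|\le\nu$ and $|z-q|\le1.02$.

*The register holds the next key.* Suppose $q<n$, and put $k=q+1$ and $v=v_{[k]}$. Then $w_k=1$, and no other active term of $H$ or $U$ uses this register. Therefore

$$
\nabla_v\bar f=v-s_q\operatorname{cut}'(v)^\top\vartheta_k+\gamma(v-\theta_k),
$$

where $\gamma\ge0$, and $\gamma=0$ if $\|v-\theta_k\|\ge1/2$. If $\|v\|>16$, this vector has norm at least $16-4\cdot17/8>1$. So $\|v\|\le16$, and

$$
(1+\gamma)\|v-\theta_k\|\le\frac1{400}+\|s_q\vartheta_k-\theta_k\|<\frac14.
$$

It follows that $c_k\ge0.99$. By (4), $s_{q+1}>1/2$, a contradiction. ∎

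### A.2 The Information in One Stage

**Lemma 3.** *Let $\Theta,Z_1,\dots,Z_m$ be independent standard Gaussian vectors in $\mathbb R^D$. Worker $i$ holds $X_i=\sqrt{\rho_i}\,\Theta+Z_i$. Let $\Pi$ be the transcript of a deterministic board protocol with at most $\beta$ bits. Information is measured in nats.*

*(a) There are $\beta_i\in[0,D/2]$ with $\sum_i\beta_i\le\beta$ such that $I(\Theta;\Pi)\le\sum_i\rho_i\beta_i$.*

*(b) For every random index $i^*\in[m]$, which may depend on all these variables,*

$$
I(\Theta;\Pi,i^*,X_{i^*})\le I(\Theta;\Pi)+D\max_i\rho_i+3\ln m.
$$

*Proof.* Each event $\{\Pi=\tau\}$ is a rectangle $\bigcap_i\{X_i\in A_{i,\tau}\}$. Discard transcripts of probability zero. Put

$$
q_{i,\tau}(y)=\mathbb P(\sqrt{\rho_i}\,y+Z_i\in A_{i,\tau}),\qquad \Lambda_\tau=\prod_iq_{i,\tau}.
$$

These functions are smooth and positive, and $\mathbb P(\Pi=\tau\mid\Theta)=\Lambda_\tau(\Theta)$.

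**(a)** Let $\zeta_i=\mathbb E[Z_i\mid\Theta,\Pi]$ and $\beta_i=\frac12\mathbb E\|\zeta_i\|^2\le D/2$. Differentiating the Gaussian density gives $\nabla\ln\Lambda_\Pi(\Theta)=\sum_i\sqrt{\rho_i}\,\zeta_i$.

The $Z_i$ are independent given $(\Theta,\Pi)$. Hence $\mathbb E\langle\zeta_i,\zeta_l\rangle=\mathbb E\langle Z_i,Z_l\rangle=0$ for $i\ne l$.

The Gaussian logarithmic Sobolev inequality [25] states that

$$
\mathbb E[\Lambda\ln\Lambda]-\mathbb E\Lambda\ln\mathbb E\Lambda\le\tfrac12\mathbb E\big[\|\nabla\Lambda\|^2/\Lambda\big]
$$

for smooth positive $\Lambda$ under the standard Gaussian law. Applying it to each $\Lambda_\tau$ and summing yields

$$
I(\Theta;\Pi)\le\frac12\mathbb E\Big\|\sum_i\sqrt{\rho_i}\,\zeta_i\Big\|^2=\sum_i\rho_i\beta_i.
$$

Suppose a standard Gaussian $Z$ has conditional mean $\zeta$ on an event $A$. Jensen's inequality gives

$$
e^{\|\zeta\|^2}\le\mathbb E[e^{\langle\zeta,Z\rangle}\mid A]\le e^{\|\zeta\|^2/2}/\mathbb P(A).
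$$

Thus $\frac12\|\zeta_i\|^2\le-\ln q_{i,\Pi}(\Theta)$. Summing over $i$, we find that $\sum_i\beta_i$ is at most the conditional entropy of $\Pi$ given $\Theta$, which is at most $\beta$.

**(b)** Let $\phi_{i,y}$ be the density of $N(\sqrt{\rho_i}\,y,\mathrm{Id})$. Given $(\Theta,\Pi)=(y,\tau)$, the density of $(i^*,X_{i^*})$ at $(i,x)$ is at most $\phi_{i,y}(x)\mathbf 1_{A_{i,\tau}}(x)/q_{i,\tau}(y)$.

Compare it with the probability density $\phi_{i,0}(x)\mathbf 1_{A_{i,\tau}}(x)/(m\,q_{i,\tau}(0))$, which does not depend on $y$. The variational bound for mutual information gives

$$
I(\Theta;i^*,X_{i^*}\mid\Pi)\le\ln m+\mathbb E\ln Y_{i^*}+\mathbb E\ln Y'_{i^*},
$$

where $Y_i=\phi_{i,\Theta}(X_i)/\phi_{i,0}(X_i)$ and $Y_i'=q_{i,\Pi}(0)/q_{i,\Pi}(\Theta)$. Now

$$
\mathbb E[Y_i\mid\Theta]=e^{\rho_i\|\Theta\|^2},\qquad
\mathbb E[Y'_i\mid\Theta]=\sum_\tau q_{i,\tau}(0)\prod_{l\ne i}q_{l,\tau}(\Theta)=1.
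$$

The last sum is the total probability of all transcripts when worker $i$ receives pure noise. Bound each selected variable by the sum over $i$, and apply Jensen's inequality given $\Theta$. ∎

A Gaussian vector with law $N(0,\mathrm{Id}/D)$ lies in a fixed ball of radius $1/2$ with probability at most

$$
(D/2\pi)^{D/2}\,(2\pi e/D)^{D/2}\,2^{-D}\le e^{-D/6}. \tag{5}
$$

Consequently, if a variable $Y$ determines a list of at most $Q<e^{D/6}$ points, Fano's inequality gives

$$
\mathbb P\Big(\text{some listed point is within }\tfrac12\text{ of }\Theta/\sqrt D\Big)\le\frac{I(\Theta;Y)+\ln2}{D/6-\ln Q}. \tag{6}
$$

### A.3 From One Stage to the Whole Run

**Random instances.** Fix $\mu_0\in[1,\sqrt m]$ with $\mu_0\le cR$. For a small absolute constant $c_1$, set

$$
n=\lfloor c_1R/\mu_0\rfloor\ge1,\quad D=\lfloor d/16\rfloor,\quad D'=\lfloor d/(4n)\rfloor,\quad Q=2mK_1(T+R).
$$

The variables of A.1 fit in $\mathbb R^d$, and we ignore the remaining coordinates. The number $Q$ bounds the number of calls plus one. By (1), both $D$ and $D'$ exceed a large multiple of $\ln Q$.

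Draw $u_k\sim N(0,\mathrm{Id}/D')$ and $\theta_k\sim N(0,\mathrm{Id}/D)$ independently. We use two families.

- **Family I.** Take $\mu_0=1$, $\vartheta_k=\theta_k$, and $\bar F_i=\bar f$ for all $i$.
- **Family II.** Fix a set $\mathcal A$ of $\lceil m/2\rceil$ workers. For $i\in\mathcal A$, let $\theta_k^i=\theta_k+(\mu_0/32)Z_k^i$, with independent $Z_k^i\sim N(0,\mathrm{Id}/D)$. Let $\vartheta_k$ be the average of the $\theta_k^i$, and set

$$
\bar F_i=V+\frac m{|\mathcal A|}H[\theta^i]\quad(i\in\mathcal A),\qquad
\bar F_i=V+\frac m{m-|\mathcal A|}U\quad(i\notin\mathcal A).
$$

In both families the average of the $\bar F_i$ is $\bar f$.

Call an instance *regular* if the hypotheses of Lemma 2(b,c) hold and, in Family II, all $\|\theta_k^i\|\le3\mu_0$. A vector with law $N(0,\mathrm{Id}/D)$ has norm above $2$ with probability at most $e^{-D/2}$. Apply this to the tokens, the keys, the $Z_k^i$, and the sums $|\mathcal A|^{-1/2}\sum_iZ_k^i$. The instance is then regular with probability at least $19/20$.

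On regular instances, each $\bar F_i$ is $C_1\mu_0$-smooth for an absolute constant $C_1$. With $\alpha=800\epsilon$, define

$$
F_i(x)=\frac{\alpha^2C_1\mu_0}{L}\,\bar F_i\Big(\frac{Lx}{\alpha C_1\mu_0}\Big).
$$

By Lemma 2, every regular instance has these properties:

- Each $F_i$ is $L$-smooth, and $f(0)-\inf f\le\Delta$ if $c_1$ is small enough.
- The heterogeneity is zero in Family I and at most $C\mu_0\epsilon$ in Family II.
- $\|\nabla f\|>2\epsilon$ wherever $s_n=0$.

Family I has the Gaussian oracle of Theorem 1, and Family II has exact gradients. We work in the unscaled coordinates below.

**Stages.** Put the calls of each computation phase in a fixed order that respects each worker's own order. Halt the algorithm if it tries to write more than $20\mathcal B$ bits. Choose a round allowance $T_0$ and a bit allowance $\beta$. Each is a positive integer or infinity.

We define an *ideal run*, divided into stages $k=1,\dots,n$. In stage $k$, calls are answered as if the functions $s_k,\dots,s_n$ were identically zero. A call is a *hit* if the caller's function contains $U$ and $\|v_{[k]}-\theta_k\|<1/2$. The stage ends as soon as a hit has been answered, or $T_0$ rounds have ended, or $\beta$ bits have been written within it.

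In stage $k$, all terms of $H$ and $U$ with index above $k$ vanish. So do the terms $s_{l+1}\chi_l$ with $l\ge k-1$. Unless the call is a hit, the $k$th term of $U$ also has zero gradient. This has three consequences.

1. Given the history before stage $k$, the keys and hints with index $k$ have their prior law.
2. The query points of stage $k$ do not depend on $u_k,\dots,u_n$.
3. Condition on that history, including all earlier secrets, all earlier answers and the shared string. A non-hit answer then equals a known function of the query, minus $J_k(x)^\top\theta$, plus the oracle noise.

In the third statement, $J_k$ is the Jacobian of $w_ks_{k-1}\operatorname{cut}(v_{[k]})$. It is known and has norm at most an absolute constant $C_2$. The vector $\theta$ is $\theta_k$ in Family I. In Family II it is $(m/|\mathcal A|)\theta_k^i$ for $i\in\mathcal A$, and zero otherwise.

**Lemma 4.** *Suppose $T/T_0+20\mathcal B/\beta\le n/20$. Suppose also that each stage, given the preceding history, ends with a hit with probability at most $1/10$. Then $\mathbb E\|\nabla f(\hat x)\|^2>\epsilon^2$ on some regular instance.*

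*Proof.* At most $n/20$ stages can end by using up an allowance. Completing all $n$ stages therefore requires at least $19n/20$ hits. The expected number of hits is at most $n/10$, so this happens with probability at most $2/19$.

Call a query in stage $k$ *lucky* if $\|y_l-u_l\|<1/2$ for some $l\ge k$. Treat the output as one more query. By the second consequence above and (5), a lucky query occurs with probability at most $Qn\,e^{-D'/6}\le1/20$.

At any other query, $s_k,\dots,s_n$ and their gradients really do vanish. The real and ideal runs thus coincide until a lucky query occurs or stage $n$ ends.

The instance is irregular with probability at most $1/20$. On regular instances, the algorithm is halted with probability at most $1/20$, by Markov's inequality. Hence, with probability above $1/2$, the instance is regular and the real output has $s_n=0$. On that event $\|\nabla f(\hat x)\|^2>4\epsilon^2$, and averaging over instances proves the claim. ∎

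To bound the probability of a hit, we continue a stage while ignoring hits. That is, we answer every call as in the third consequence until an allowance is used up or the run ends. This continuation agrees with the ideal run up to and including the first hitting query.

### A.4 Proof of Theorem 1

We may assume $\sigma_L>0$. Use Family I with

$$
T_0=\lfloor40T/n\rfloor+1,\qquad \beta=\lfloor800\mathcal B/n\rfloor+1.
$$

The first hypothesis of Lemma 4 holds, and $T_0\le C(T+R)/R$.

In unscaled coordinates, the noise is $\varsigma Z$ with $Z\sim N(0,\mathrm{Id})$ and $\varsigma^2=\sigma_L^2/(\alpha^2d)$. For independent standard Gaussians $Z',Z''$, the vector $J_k^\top\theta_k+\varsigma Z$ has the same law as

$$
J_k^\top\Big(\theta_k+\frac{\varsigma}{C_2}Z'\Big)+\varsigma\Big(\mathrm{Id}-\frac{J_k^\top J_k}{C_2^2}\Big)^{1/2}Z''.
$$

So all the answers of worker $i$ in the continuation can be generated from $K_iT_0$ independent samples of $N(\theta_k,\varsigma^2\mathrm{Id}/C_2^2)$, even though its queries are adaptive.

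Condition on the vectors $Z''$ and on the deviations of each worker's samples from their mean. These are independent of the key and of the sample means. What remains is a protocol as in Lemma 3, with $\Theta=\sqrt D\,\theta_k$ and

$$
\rho_i=\frac{C_2^2K_iT_0}{D\varsigma^2}\le C\,\frac{K_i(T+R)\epsilon^2}{R\sigma_L^2}.
$$

The $\rho_i$ are nonincreasing in $i$. If $j<m$, then $\mathcal B\le jdR$, so $\beta\le CjD$. Therefore

$$
\sum_i\rho_i\beta_i\le\frac D2\sum_{i\le j}\rho_i+\rho_j\beta\le CD\sum_{i\le j}\rho_i.
$$

If $j=m$, the same bound follows from $\beta_i\le D/2$ alone.

Let $i^*$ be the worker making the first hit, or $1$ if there is none. All queries of that worker are determined by $(\Pi,i^*,X_{i^*})$. Lemma 3 and (6) give

$$
\mathbb P(\text{hit})\le\frac{CD\sum_{i\le j}\rho_i+3\ln m+\ln2}{D/6-\ln Q}.
$$

If the inequality of Theorem 1 fails for a sufficiently small $c$, this probability is at most $1/10$. Lemma 4 then contradicts accuracy. ∎

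### A.5 Proof of Theorem 2

Use Family II. Only workers outside $\mathcal A$ can make hits. In the continuation, their queries are determined by the board.

**Rounds.** Take $\mu_0=1$, $T_0=1$ and $\beta=\infty$. Every call of a stage precedes every bit written in that stage. Queries by workers outside $\mathcal A$ are thus independent of the current key. By (5), a hit has probability at most $Qe^{-D/6}\le1/10$. Lemma 4 forces $T>n/20\ge cR$.

**Bits.** Take $\mu_0=\max\{1,c\mu\}$, with $c$ small enough that the heterogeneity is at most $\sigma_G$. This is possible because $\sigma_G\ge C\epsilon$. The choice is admissible in A.3 because $\mu\le\sqrt R$ and $R$ is large.

Let $T_0=\infty$ and $\beta=\lfloor400\mathcal B/n\rfloor+1$. The only private input of a worker $i\in\mathcal A$ is $\theta_k^i$. Lemma 3(a) applies with $\rho_i=1024/\mu_0^2$ for these workers and $\rho_i=0$ for the others. By (6),

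$$
\mathbb P(\text{hit})\le\frac{1024\beta/\mu_0^2+\ln2}{D/6-\ln Q}.
$$

This is at most $1/10$ if $\mathcal B\le c\mu_0^2Dn$. Lemma 4 therefore gives $\mathcal B\ge c\mu_0^2Dn\ge c\mu dR$. ∎

### A.6 Proof of Theorem 3

For a vector sequence, let $\langle\!\langle\cdot\rangle\!\rangle$ denote its expected squared norm averaged over $0\le t<N$. If the sequence has a worker index, we average over workers too. All these quantities are finite, by induction on $t$.

Put $\sigma_W^2=\sigma_L^2/(KW)$. Since $\omega\le8\pi d/(BW)$, the choice of $W$ gives

$$
\frac{\omega\mu}{m}\le\frac C{C_0},\qquad
\frac{(1+\omega)\sigma_W^2}{m}\le\frac{C\epsilon^2}{C_0},\qquad
\omega\lambda^2\le\frac14. \tag{7}
$$

Here and below, $C$ does not depend on $C_0$.

**Quantization error.** Define

$$
\xi_t^i=g_t^i-\nabla F_i(x_t),\qquad \zeta_t^i=\tilde p_t^i-p_t^i,\qquad e_t^i=h_t^i-\hat h_t^i.
$$

Both parameter choices satisfy $b+a\lambda=a^2$. The updates therefore give

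$$
e_{t+1}^i=(1-a^2)e_t^i-a\zeta_t^i,\qquad
\hat h_t^i+\tilde p_t^i=g_t^i-(1-\lambda)e_t^i+\zeta_t^i.
$$

The vectors $\xi_t^i$ and $\zeta_t^i$ are martingale differences and are pairwise orthogonal in $L^2$. Since $e_0^i=0$ and $a^2\sum_{l\ge0}(1-a^2)^{2l}\le1$, we obtain

$$
\langle\!\langle e\rangle\!\rangle\le\langle\!\langle\zeta\rangle\!\rangle,\qquad
\langle\!\langle G_t-\nabla f(x_t)\rangle\!\rangle\le\frac{\sigma_W^2+2\langle\!\langle\zeta\rangle\!\rangle}{m}. \tag{8}
$$

**Descent.** Smoothness and $x_{t+1}-x_t=-G_t/(2L)$ imply

$$
\|\nabla f(x_t)\|^2+2L^2\|x_{t+1}-x_t\|^2\le4L\big(f(x_t)-f(x_{t+1})\big)+\|G_t-\nabla f(x_t)\|^2.
$$

Let $\mathcal E=\langle\!\langle\nabla f(x_t)\rangle\!\rangle+L^2\langle\!\langle x_{t+1}-x_t\rangle\!\rangle$. Summing over $t$ and using (8),

$$
\mathcal E\le\frac{\epsilon^2}{4}+\frac{\sigma_W^2+2\langle\!\langle\zeta\rangle\!\rangle}{m}. \tag{9}
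$$

**Size of the messages.** The tracking error $\delta_t^i=\nabla F_i(x_t)-h_t^i$ obeys

$$
\delta_{t+1}^i=(1-a-b)\delta_t^i+\big[\nabla F_i(x_{t+1})-\nabla F_i(x_t)\big]-a\xi_t^i+b\nabla F_i(x_t).
$$

We have $0\le1-a-b\le1-a$. Unrolling the recursion and applying Minkowski's inequality gives

$$
\langle\!\langle\delta\rangle\!\rangle\le4\left[\frac{6L\Delta}{aN}+\frac{\mathcal E}{a^2}+\sigma_W^2+\frac{b^2}{a^2}\langle\!\langle\nabla F_i(x_t)\rangle\!\rangle\right].
$$

If $b\ne0$, then $\sigma_G=\mu\epsilon$, and the last term in the bracket is at most $(\mu^2\epsilon^2+\mathcal E)/(4\mu)$. In either case,

$$
\langle\!\langle g-h\rangle\!\rangle\le\langle\!\langle\delta\rangle\!\rangle+\sigma_W^2\le C(r^2+\mu\mathcal E).
$$

Lemma 1 gives $\langle\!\langle\zeta\rangle\!\rangle\le\omega(\langle\!\langle p\rangle\!\rangle+r^2)$. Also, by (8),

$$
\langle\!\langle p\rangle\!\rangle\le2\langle\!\langle g-h\rangle\!\rangle+2\lambda^2\langle\!\langle\zeta\rangle\!\rangle.
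$$

Since $\omega\lambda^2\le1/4$, these bounds imply

$$
\langle\!\langle p\rangle\!\rangle\le C(r^2+\mu\mathcal E),\qquad
\langle\!\langle\zeta\rangle\!\rangle\le C\omega(r^2+\mu\mathcal E). \tag{10}
$$

**Conclusion.** Substituting (10) and (7) into (9) yields

$$
\mathcal E\le\frac{\epsilon^2}{4}+\frac C{C_0}(\epsilon^2+\mathcal E).
$$

For large $C_0$ this gives $\mathcal E\le\epsilon^2$, which proves accuracy.

Now (10) gives $\langle\!\langle p\rangle\!\rangle\le Cr^2$. By Lemma 1, the average expected message length is at most $BW/2+C\le BW$. There are $mN$ messages, so the expected total is at most $mBT$. ∎

### A.7 Proof of the Corollaries

**Corollary 1.** The upper bound is Theorem 3. For the lower bound we may assume $T\le\bar T$, so (1) holds. Theorem 2 gives

$$
T\ge cR\qquad\text{and}\qquad T\ge cR\,\frac{\mu d}{mB}.
$$

It also gives $\mathcal B\ge cdR$. Hence $T+R\le CT$ and $j\le\min\{m,CmBT/(dR)\}$.

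Theorem 1 now reads $T\ge cR\kappa m/j$. The first bound on $j$ gives $T\ge cR\kappa$. The second gives $T^2\ge cR^2\kappa d/B$. These are the four terms of $\bar T$. ∎

**Corollary 2.** As above, $T+R\le CT$ and $j\le C\mathcal B/(dR)$. Theorem 1 gives $j\ge cS$, so $\mathcal B\ge cSdR$. Adding the bound of Theorem 2 proves the first claim.

For the converse, take

$$
K=\max\Big\{1,\Big\lceil\frac{\sigma_L^2}{S\epsilon^2}\Big\rceil\Big\},\qquad B=\Big\lceil\frac{d(S+\mu)}m\Big\rceil.
$$

Then $\kappa\le S/m\le1$, $\kappa d/B\le1$ and $\mu d/(mB)\le1$. Thus $\bar T\le4R$. Since $d\ge m$, we also have $mB\le2d(S+\mu)$, and Theorem 3 gives the stated bounds. ∎
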